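# Rerandomization with arbitrary acceptance rules under network interference: a sharp worst-case threshold and a convolution theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing limit theory for rerandomization in network experiments centers on Mahalanobis criteria with a fixed acceptance probability. We study an arbitrary known design, measured only by its Kullback–Leibler divergence $L$ from Bernoulli randomization. For rerandomization with acceptance probability $p_a$, this is $L=\log(1/p_a)$. The target is a local exposure effect defined under the Bernoulli design. We assume overlap, bounded outcomes, and a uniform form of approximate neighborhood interference: assignments outside neighborhoods of size $O(m)$ change an outcome by $O(m^{-\gamma})$, where $\gamma>1/2$. Let
$$L_n^*=n^{\min\{1/2,\ (2\gamma-1)/(2\gamma+1)\}}.$$
If $L=o(L_n^*)$, an explicit reweighted estimator equals the Horvitz–Thompson estimator of a coupled Bernoulli experiment up to $o_{\mathbb P}(n^{-1/2})$, and conservative Gaussian inference is available. The threshold is sharp in the worst case. If $L/L_n^*\to\infty$, there is a rerandomization scheme on the cycle under which no estimator is root-$n$ consistent. Below the threshold we also prove a convolution theorem. Every design determines assignment-dependent auxiliary variables such that Bernoulli randomization, followed by adjustment for them, is asymptotically at least as precise as the design with the Horvitz–Thompson estimator. These variables do not depend on the outcomes, but we do not give an efficient algorithm for finding them.

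## 1 Introduction

An experimenter can use auxiliary information before assignment, by restricting the randomization (Morgan and Rubin, 2012), or afterwards, by adjusting the estimator (Lin, 2013). Without interference, Mahalanobis rerandomization produces a normal error plus an independent truncated normal error (Li, Ding and Rubin, 2018), and adjustment removes the second part (Li and Ding, 2020). Wang and Li (2022) let the acceptance probability vanish, provided it dominates a Berry–Esseen error. Less is known about arbitrary criteria. Banerjee et al. (2020) bound the worst-case cost of choosing among $R$ draws by order $\{\log R/n\}^{1/2}$, which exceeds the sampling error as soon as $R$ grows.

In network experiments, effects are defined through exposure mappings (Aronow and Samii, 2017), and approximate neighborhood interference (ANI) permits inference without an outcome model (Leung, 2022a; Gao and Ding, 2025). The useful auxiliary variables, such as the share of treated neighbors, then depend on the assignment (Lu, Wang and Zhang, 2024). Zhang, Wei and Liu (2026) center these variables at their design-known targets and prove that rerandomization and adjustment are dual under ANI. Yuan, Li and Li (2026) obtain the precision gain from rerandomization without knowledge of the interference graph. Both papers balance a fixed number of variables with a Mahalanobis rule and a fixed threshold, and both condition a central limit theorem on the acceptance event. Zhang, Wei and Liu leave designs other than Bernoulli randomization open.

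Once a balance criterion may depend nonlinearly on the assignment, any set of assignments is a candidate acceptance region. Two questions follow. How severely can randomization be restricted, by any rule, before root-$n$ inference is lost? And is the duality a feature of the Mahalanobis rule, or can adjustment reproduce the gain of every rule? We answer both for bounded outcomes under a uniform version of ANI with exponent $\gamma>1/2$.

First, we give one estimator for every known design whose divergence from Bernoulli randomization is $o(L_n^*)$. To first order it returns the estimate from a Bernoulli experiment that was never run. The design need not be symmetric, preserve exposure probabilities, or give every unit a chance of each treatment. For $\gamma\ge3/2$ the result allows acceptance probabilities as small as $\exp\{-o(\sqrt n)\}$. It also covers stratified and urn designs with a moderate number of strata, and it extends to covariate adjustment and confidence intervals.

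Second, we show that the order of $L_n^*$ cannot be improved. Above it, some rerandomization scheme defeats every estimator. For $\gamma<3/2$ the obstruction comes from interference, and the scheme is a balance rule within strata.

Third, we prove a converse to the duality. Below the threshold, each design generates its own auxiliary variables. The error of the Horvitz–Thompson (HT) estimator under the design is asymptotically the normal error of the adjusted estimator plus independent noise. This extends the normal–truncated-normal limit to all such designs. Armstrong (2022) gives efficiency bounds across designs under independent sampling without interference. Our statement concerns fixed potential outcomes on one network and needs no prespecified covariates.

Several ingredients are borrowed. Sequential likelihood-ratio weights go back to Robins (1986), and Loomba and Eckles (2026) study weights that transport network effects between assignment policies. The sequential coupling is that of Marton (1986). The counting argument behind the convolution theorem is in the spirit of Chang's lemma (Chang, 2002; Impagliazzo, Moore and Russell, 2014). The new steps are a shell-by-shell stopping rule for the weights, the matching lower bound, and an entropy argument that applies to all ANI outcomes at once.

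The network and the potential outcomes are nonrandom throughout. Section 2 sets out the assumptions. Section 3 gives the estimator and the threshold, Section 4 treats adjustment and inference, and Section 5 gives the convolution theorem. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Framework and notation

There are $n\ge2$ units on a known undirected network, and $\mathcal N(i,r)$ is the ball of radius $r$ around unit $i$. Unit $i$ has potential outcomes $Y_i(d)$, $d\in\{0,1\}^n$. The *reference design* $P$ treats units independently, unit $j$ with probability $\pi_j$.

For a known exposure mapping $T_i(d)$ with finite range and fixed coefficients $g(t)$, the target is
$$\tau=\frac1n\sum_{i=1}^n\sum_t g(t)\,\mathbb E_P(Y_i\mid T_i=t).$$
As in Zhang, Wei and Liu (2026) and Yuan, Li and Li (2026), the target remains defined under $P$ when the design is restricted. Write
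$$Z_i(d)=\sum_t g(t)\frac{\mathbf 1\{T_i(d)=t\}}{P(T_i=t)}Y_i(d),\qquad \hat\tau_{\rm HT}(d)=\frac1n\sum_iZ_i(d),\qquad S_Y(d)=\sqrt n\{\hat\tau_{\rm HT}(d)-\tau\},$$
and $V=\operatorname{Var}_P(S_Y)$. Let $\theta(r)$ be the largest value of $|Y_i(d)-Y_i(d')|$ over all $i$ and all $d,d'$ that agree on $\mathcal N(i,r)$.

**Assumption 1 (Local exposures, overlap and boundedness).** Each $T_i(d)$ depends only on the assignments in $\mathcal N(i,r_0)$. For a constant $\eta>0$, we have $\pi_j\in[\eta,1-\eta]$, $P(T_i=t)\ge\eta$ and $|Y_i(d)|\le1$.

**Assumption 2 (Uniform ANI).** There are known constants $\gamma>1/2$, $\kappa>1$, $C_0\ge1$ and known radii $r_0\le r_1\le\cdots$ such that, with $m_k=\kappa^k$,
$$\max_i|\mathcal N(i,r_k)|\le C_0m_k,\qquad \theta(r_k)\le C_0m_k^{-\gamma}\qquad(k\ge0).$$

The exponent $\gamma$ measures decay against neighborhood size. If balls have size $O(r^{s})$ and $\theta(r)=O(r^{-a})$, then $\gamma=a/s$. The same holds if balls have size $O(e^{sr})$ and $\theta(r)=O(e^{-ar})$. Finite-range interference with bounded degrees allows every $\gamma$. The coefficient $\theta(r)$ is a maximum over assignments, as in Leung (2022b). Leung (2022a) and Zhang, Wei and Liu (2026) use an average under $P$, together with moment conditions on neighborhood sizes. Remark 1 shows that the averaged coefficient cannot support our results.

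The experiment draws $D$ from a known distribution $Q$ and reveals $Y_i(D)$ for all $i$. We measure the restriction by
$$L=\sum_dQ(d)\log\{Q(d)/P(d)\}.$$

**Example 1.** Rerandomization with any acceptance region $E$ has $Q=P(\cdot\mid E)$ and $L=\log\{1/P(E)\}$. Choosing one of $R$ Bernoulli draws by any rule gives $Q\le RP$, so $L\le\log R$.

**Example 2.** Consider complete randomization within $B$ strata, and let $\pi_j$ be the treated fraction in the stratum of $j$. Each prescribed count is the mode of its binomial law, so $L\le B\log(1+n/B)$. Further rerandomization with acceptance probability $p_a$ adds $\log(1/p_a)$.

**Example 3.** Let $\pi_j=1/2$ and run the urn design of Wei (1978) within $B$ strata. After $t\ge1$ units of a stratum, with treated-minus-control count $I_t$, the next unit is treated with probability $1/2-I_t/(2t)$. Then $\mathbb EI_t^2\le t$, and that step contributes at most $\mathbb E(I_t/t)^2\le1/t$ to $L$. Hence $L\le B\{1+\log(n/B)\}$.

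The symbols $\mathbb P$ and $\mathbb E$ refer to the actual experiment, including any simulation by the analyst. Let $\mathcal Y_n$ be the set of potential outcomes satisfying Assumptions 1 and 2. All limits are uniform over $\mathcal Y_n$. Constants $C,c>0$ depend only on $(\eta,g,\kappa,\gamma,C_0)$, and $|\cdot|$ is the Euclidean norm. Let $\rho(X,X')$ be the infimum of $\mathbb E(|X-X'|\wedge1)$ over couplings; it metrizes weak convergence. We write $X_n\ \dot\sim\ X_n'$ if $\rho(X_n,X_n')\to0$. Finally,
$$\alpha=\frac{2\gamma-1}{2\gamma+1},\qquad L_n^*=n^{\min(1/2,\alpha)}.$$

## 3 Rerandomization with arbitrary rules

### 3.1 Reweighting with design-known sequential propensities

Some correction is needed even without interference. Suppose that $\pi_j=1/2$, that $Y_i=x_i$ are fixed signs, and that we accept when $\sum_ix_i(2D_i-1)\ge(n\lambda)^{1/2}$, with $1\le\lambda=o(n)$. Then $L=O(\lambda)$, and the HT estimate of the direct effect is off by at least $\sqrt\lambda$ standard errors. Weighting by $P(D)/Q(D)$ does not help, because this ratio is constant on the acceptance region.

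Instead we view the design as sequential, however it was actually run. Define
$$q_j=Q(D_j=1\mid D_1,\dots,D_{j-1}),\qquad v_j=q_j-\pi_j,\qquad \ell_j=\begin{cases}\pi_j/q_j,&D_j=1,\\ (1-\pi_j)/(1-q_j),&D_j=0.\end{cases}$$
The $q_j$ involve no outcomes. They are explicit for stratified and urn designs, and are given by ratios of conditional acceptance probabilities for rerandomization. We treat them as known.

Let $J=\min\{k:m_k\ge n\}$. Put $N_{ik}=\mathcal N(i,r_k)$ for $0\le k<J$, $N_{iJ}=\{1,\dots,n\}$ and $N_{i,-1}=\emptyset$. We call $N_{ik}\setminus N_{i,k-1}$ the $k$th shell of unit $i$. Set
$$k_*=\max\{k:m_k\le n^{1/(2\gamma+1)}\},\qquad t_k=\frac{\eta}{2(k+1)^2}.$$

For each $i$ and each $k\le k_*$, start with $W_{ik}=1$ and scan the $k$th shell in increasing order of index. On reaching $j$, stop the scan if $|v_j|>t_k$ or $|W_{ik}-1|>t_k$. Otherwise multiply $W_{ik}$ by $\ell_j$ and continue. The reweighted estimator is
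$$\hat\tau_W=\frac1n\sum_{i=1}^nW_iZ_i(D),\qquad W_i=\prod_{k\le k_*}W_{ik}.$$
Stopping keeps the weights bounded when the design is nearly deterministic. Stopping each shell separately ensures that a distant distortion does not switch off the correction for nearby units.

### 3.2 Asymptotic distribution

Let $U_1,\dots,U_n$ be independent uniform variables, and set recursively
$$D_j=\mathbf 1\{U_j\le q_j\},\qquad D_j^0=\mathbf 1\{U_j\le\pi_j\}.$$
Then $D\sim Q$ and $D^0\sim P$. Given $D$, the $U_j$ are independent and uniform on known intervals, so the analyst can simulate $D^0$. The outcomes $Y_i(D^0)$ are not observed.

**Theorem 1.** *Under Assumptions 1 and 2, every design with $L\le L_n^*$ satisfies*
$$\sqrt n\,\mathbb E\big|\hat\tau_W-\hat\tau_{\rm HT}(D^0)\big|\le C\big\{(L/L_n^*)^{1/2}+n^{-c}\big\}.$$
*If $L=o(L_n^*)$, then $\sqrt n(\hat\tau_W-\tau)\ \dot\sim\ \mathcal N(0,V)$.*

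Theorem 1 covers any selection from polynomially many draws, for every $\gamma>1/2$. The bound is uniform over designs and outcomes jointly. It therefore holds even if the rule was chosen by someone who knew the potential outcomes, as long as the rule is disclosed.

The same $D^0$ serves all outcomes and all $g$. The result thus holds jointly for finitely many contrasts. Applying it to each exposure cell, with outcomes $Y_i$ and with the constant outcome $1$, shows that the reweighted Hájek estimator also matches its Bernoulli counterpart up to $o_{\mathbb P}(n^{-1/2})$ when $L=o(L_n^*)$.

### 3.3 Sharpness of the threshold

Take the cycle on $n$ units, $\pi_j=1/2$, $T_i=D_i$, and the direct effect $g(1)=-g(0)=1$. In Assumption 2 take $\kappa=2$, $r_k=2^k$ and $C_0=3$.

**Theorem 2.** *In this setting, let $\gamma>1/2$ and $L_n/L_n^*\to\infty$. There are numbers $a_n\to\infty$ and, for large $n$, acceptance regions $E_n$ with $P(E_n)\ge e^{-L_n}$, invariant under exchanging treatment and control, such that under $Q=P(\cdot\mid E_n)$,*
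$$\inf_{\hat\tau}\ \sup_{\mathcal Y_n}\ \mathbb P\big(\sqrt n|\hat\tau-\tau|\ge a_n\big)\ge1/3 .$$
*The infimum is over all estimators, which may be randomized and may use $Q$.*

For $\gamma\ge3/2$, the threshold is the same as without interference. For $\gamma<3/2$, the unfavorable rule divides the cycle into strata of size about $n^{1/(2\gamma+1)}$ and accepts when sufficiently many strata are well balanced. Every exposure probability is preserved exactly. However, outcomes may respond to the balance of their stratum by an amount that is too small to detect and large enough to bias the estimate.

**Remark 1.** Under averaged ANI the threshold is at most logarithmic. In the setting of Theorem 2, let $E$ be any acceptance region with $P(E)\le n^{-\gamma}/2$. Compare $Y_i(d)=d_i$ with $Y_i(d)=d_i\mathbf 1\{d\in E\}$. In both cases, resampling the assignments outside $\mathcal N(i,r)$ under $P$ changes $Y_i$ by at most $r^{-\gamma}$ on average. The two cases give identical data, while their direct effects are $1$ and at most $2P(E)$. No estimator is consistent for both.

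## 4 Covariate adjustment and inference

Let $H:\{0,1\}^n\to\mathbb R^p$ be any known statistic with
$$\mathbb E_PH=0,\qquad \Sigma=\operatorname{Cov}_P(H)\preceq I_p.\tag{1}$$
Define $\beta=\mathbb E_P(S_YH)$ and
$$\sigma_H^2=\operatorname{Var}_P(S_Y-\beta^\top H)=V-2|\beta|^2+\beta^\top\Sigma\beta\le V.$$
When $\Sigma=I_p$, $\beta$ is the optimal linear adjustment coefficient. Allowing $\Sigma\preceq I_p$ also accommodates ridge adjustment.

For a bandwidth index $b$, let $h_i(d)=\mathbb E_P(H\mid D_{N_{ib}}=d_{N_{ib}})$ and set
$$\hat\beta=n^{-1/2}\sum_iZ_i(D)h_i(D),\qquad \hat\tau_{\rm adj}=\hat\tau_W-n^{-1/2}\hat\beta^\top H(D^0).$$
This estimator uses the simulated assignment $D^0$. If $Q=P$, then $W_i=1$ and $D^0=D$.

For inference, let $K_{ij}=\mathbf 1\{N_{ib}\cap N_{jb}\ne\emptyset\}$. Following Gao and Ding (2025), let $K^+$ be $K$ with its negative eigenvalues set to zero. With $\tilde Z_i=Z_i(D)-\hat\tau_{\rm HT}(D)$, define
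$$\hat\sigma^2=\max\big\{0,\ n^{-1}\tilde Z^\top K^+\tilde Z-2|\hat\beta|^2+\hat\beta^\top\Sigma\hat\beta\big\}.$$

**Theorem 3.** *Suppose Assumptions 1 and 2 and (1) hold, $L=o(L_n^*)$ and $p=o(\sqrt n)$. If $b\to\infty$ slowly enough, at a rate depending only on the constants and on the sequences $L$ and $p$, then*
$$\sqrt n(\hat\tau_{\rm adj}-\tau)=(S_Y-\beta^\top H)(D^0)+o_{\mathbb P}(1),\qquad \hat\sigma^2\ge\sigma_H^2-o_{\mathbb P}(1).$$

Theorem 3 requires no sparsity, leverage or locality condition on $H$. Under Bernoulli assignment and exact neighborhood interference, Yu, Zhao and Liu (2026) allow $o(n)$ baseline covariates. Our dimension is smaller, but both the design and the statistic are arbitrary, which is what Section 5 needs.

Now let $G_i(d)$ be a known auxiliary vector of fixed dimension whose coordinates belong to $\mathcal Y_n$. Define $S_G$ as $S_Y$, with $G_i$ in place of $Y_i$. This is the scaled auxiliary-effect estimation error of Zhang, Wei and Liu (2026). Suppose that the eigenvalues of $V_{GG}=\operatorname{Cov}_P(S_G)$ are bounded away from zero, and let $V^v=\min_x\operatorname{Var}_P(S_Y-x^\top S_G)$.

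**Corollary 1.** *Under the conditions of Theorem 3 with $H=V_{GG}^{-1/2}S_G$, we have $\sqrt n(\hat\tau_{\rm adj}-\tau)\ \dot\sim\ \mathcal N(0,V^v)$. If $V^v$ is bounded away from zero, Wald intervals with standard error $\hat\sigma/\sqrt n$ have at least nominal asymptotic coverage.*

The limit obtained by Zhang, Wei and Liu for optimal adjustment is therefore attainable under every design below the threshold. In this case Theorem 1 lets us replace $S_G(D^0)$ by its reweighted version, so no simulation is needed.

## 5 Design-generated auxiliary variables

Reweighting removes the gain from a good design along with the harm from a bad one. The next theorem shows that adjustment recovers the whole gain, even for a design that was not built from any list of covariates.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $L=o(L_n^*)$. Let $p_n$ be integers with $(1+L)/p_n\to0$ and $p_n=o(L_n^*)$. There is a statistic $H$ of dimension at most $p_n$, satisfying (1) and not depending on the potential outcomes, for which the following hold uniformly over $\mathcal Y_n$. Here $\varepsilon\sim\mathcal N(0,1)$.*

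*(i) Under $Q$, for some random variable $\zeta_n$ independent of $\varepsilon$, whose law may depend on the outcomes,*
$$\sqrt n\{\hat\tau_{\rm HT}(D)-\tau\}\ \dot\sim\ \sigma_H\varepsilon+\zeta_n .$$

*(ii) With $b$ as in Theorem 3, $\sqrt n(\hat\tau_{\rm adj}-\tau)\ \dot\sim\ \sigma_H\varepsilon$, whether the experiment is run under $Q$ or under $P$.*

*(iii) Given auxiliary variables as in Corollary 1, $H$ can be chosen so that also $\sigma_H^2\le V^v+o(1)$.*

Each coordinate of $H$ is a centered sum, over units, of functions of nearby assignments. It is thus a total of assignment-dependent auxiliary variables, centered at its design-known target.

Consider any bounded Lipschitz loss that is a nondecreasing function of the scaled absolute error. Shifting a centered normal variable cannot lower its expected loss. By (i) and (ii), Bernoulli randomization with adjustment for $H$ is then asymptotically at least as good as $Q$ with the HT estimator, for all outcomes simultaneously. An analyst who has already run $Q$ attains the same precision. By Theorem 3, that analyst also has conservative Wald intervals when $\sigma_H$ is bounded away from zero, and never needs the law of $\zeta_n$.

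## 6 Discussion

Under uniform ANI, a single number gives a guarantee for any known design. When $L=o(L_n^*)$, reweighting removes the bias that the restriction can cause, and adjustment reproduces its gain. When $L/L_n^*\to\infty$, root-$n$ estimation can be impossible.

Three limitations suggest further work. First, the threshold is a worst case over designs and networks. Matched pairs and Efron's biased coin have $L$ of order $n$, and our theorems neither cover them nor show that they fail. Second, we take the sequential propensities as known, and we have not analyzed the effect of approximating them by simulation. Third, the statistic in Theorem 4 comes from a greedy search over a very large class. It would be useful to know when it can be computed efficiently.

## Appendix

### A Preliminaries

Each $N_{ik}$ has at most $C_0m_k$ elements. By symmetry of graph distance, each $j$ lies in at most $C_0m_k$ of the sets $N_{1k},\dots,N_{nk}$. We write $C_b$ for constants that may also depend on $b$, and $\|\cdot\|$ for the $L^2(P)$ norm.

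Let $Z_{ik}=\mathbb E_P(Z_i\mid D_{N_{ik}})-\mathbb E_P(Z_i\mid D_{N_{i,k-1}})$, viewed as a function of $d$. The exposure weight in $Z_i$ is bounded and depends only on $d_{N_{i0}}$. Assumption 2 therefore gives $|Z_{ik}|\le C_1m_k^{-\gamma}$ for a constant $C_1$. So $S_Y$ belongs to the class $\mathcal S$ of statistics with a decomposition
$$S=n^{-1/2}\sum_{k=0}^J\sum_{i=1}^nf_{ik},\qquad f_{ik}=f_{ik}(d_{N_{ik}}),\quad \mathbb E_Pf_{ik}=0,\quad|f_{ik}|\le C_1m_k^{-\gamma}.$$
Each member of $\mathcal S$ is taken together with its decomposition, and $S^{(b)}$ denotes the sum over $k\le b$.

Put $\vartheta_b=m_b^{1/2-\gamma}$ and $A_n=\sum_{k\le J}(k+1)^2m_k^{1-\gamma}$. If $\gamma>1$, then $A_n\le C$. If $\gamma\le1$, then $A_n\le Cn^{1-\gamma}\log^3n$ and $\alpha<\gamma-1/2$. In both cases
$$A_nL_n^*\le C\sqrt n.\tag{A.1}$$

The chain rule for relative entropy and Pinsker's inequality give $\mathbb E\sum_jv_j^2\le L/2$. With $\Lambda_{ik}=\mathbb E\sum_{j\in N_{ik}}v_j^2$, it follows that
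$$\sum_i\Lambda_{ik}\le Cm_kL,\qquad \sum_j\mathbb P(D_j\ne D_j^0)=\sum_j\mathbb E|v_j|\le\sqrt{nL}.\tag{A.2}$$

We use the orthonormal basis $\chi_A(d)=\prod_{j\in A}(d_j-\pi_j)/\{\pi_j(1-\pi_j)\}^{1/2}$ of $L^2(P)$, and write $\hat f(A)=\mathbb E_P(f\chi_A)$.

Finner (1992) proved that if each of a family of independent variables is an argument of at most $M$ of the functions $g_i$, then $\log\mathbb E\exp(\sum_ig_i)\le M^{-1}\sum_i\log\mathbb E\exp(Mg_i)$. Combine this with Hölder's inequality. For functions $g_{ik}$ of $d_{N_{ik}}$ and positive weights $\lambda_k$ summing to one,
$$\log\mathbb E_P\exp\Big(\sum_{i,k}g_{ik}\Big)\le\sum_k\frac{\lambda_k}{C_0m_k}\sum_i\log\mathbb E_P\exp\Big(\frac{C_0m_kg_{ik}}{\lambda_k}\Big).\tag{A.3}$$

**Lemma 1.** *(a) If the $g_{ik}$ are centered under $P$, then $\log\mathbb E_P\exp(\sum g_{ik})$ and $\operatorname{Var}_P(\sum g_{ik})$ are both at most*
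$$C_0\Big\{\sum_k\Big(m_k\sum_i\|g_{ik}\|_\infty^2\Big)^{1/2}\Big\}^2.$$
*In particular, $\|S\|\le C$ and $\|S-S^{(b)}\|\le C\vartheta_b$ for $S\in\mathcal S$.*

*(b) If $X:\{0,1\}^n\to\mathbb R^p$ satisfies $\log\mathbb E_Pe^{u^\top X}\le a$ for all $|u|=r$, then $\mathbb E|X(D)|\le2(a+L+2p)/r$.*

*Proof.* For (a), apply Hoeffding's lemma in (A.3) and optimize the weights. The variance bound follows by scaling the $g_{ik}$ toward zero. For (b), a $1/2$-net of the unit sphere with at most $5^p$ points gives $\log\mathbb E_Pe^{r|X|/2}\le a+2p$. Now use the entropy inequality $\mathbb E_Qf\le L+\log\mathbb E_Pe^f$. ∎

The next lemma is a standard normal approximation under local dependence. We include the proof to track the dimension.

**Lemma 2.** *Let $X_i\in\mathbb R^p$ be $P$-centered functions of $d_{N_{ib}}$ with $|X_i|\le a_i$, and let $X=\sum_iX_i$. Under $P$, the 1-Wasserstein distance between $X$ and $\mathcal N(0,\operatorname{Cov}_PX)$ is at most $2t\sqrt p+C_bt^{-2}\sum_ia_i^3$, for every $t>0$.*

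*Proof.* Let $f$ be a 1-Lipschitz function convolved with $\mathcal N(0,t^2I_p)$. The smoothing changes the function by at most $t\sqrt p$. Gaussian integration by parts bounds the trilinear form $\nabla^3f$ by $2t^{-2}$.

Let $X_s=\sqrt sX+\sqrt{1-s}\,X'$, where $X'$ is an independent centered normal vector with the same covariance. Write $j\sim i$ if $N_{jb}\cap N_{ib}\ne\emptyset$. Then
$$2\frac{d}{ds}\mathbb Ef(X_s)=\sum_i\Big\{s^{-1/2}\,\mathbb E\,X_i^\top\nabla f(X_s)-\sum_{j\sim i}\big\langle\mathbb E\nabla^2f(X_s),\mathbb EX_iX_j^\top\big\rangle\Big\}.$$
Deleting the terms $j\sim i$ from $X_s$ leaves a vector independent of $X_i$. By Taylor's theorem, the first term in braces is therefore $\sum_{j\sim i}\mathbb EX_i^\top\nabla^2f(X_s)X_j$, up to an error $Ct^{-2}a_i(\sum_{j\sim i}a_j)^2$.

Deleting the terms adjacent to $i$ or $j$ leaves a vector independent of $(X_i,X_j)$. So each of these expectations factorizes, up to an error $Ct^{-2}a_ia_j\sum_{l\sim i\text{ or }l\sim j}a_l$. Each index has at most $C_b$ neighbors, and $3a_ia_ja_l\le a_i^3+a_j^3+a_l^3$. Integrating over $s$ gives the bound. ∎

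Apply Lemma 2 to $S^{(b)}$ with $a_i=C/\sqrt n$, and then let $b\to\infty$ using Lemma 1(a). This gives
$$S(D^0)\ \dot\sim\ \mathcal N(0,\|S\|^2)\quad\text{uniformly over }S\in\mathcal S.\tag{A.4}$$

Martingales below refer to the filtration $\mathcal F_j=\sigma(U_1,\dots,U_j)$. For a function $f$ of $d_N$ with $|f|\le a$, define $c_j$ by
$$\mathbb E_P(f\mid d_1,\dots,d_j)-\mathbb E_P(f\mid d_1,\dots,d_{j-1})=c_j(d)(d_j-\pi_j).$$
Then $|c_j|\le2a$, $c_j=0$ for $j\notin N$, and $c_j$ depends only on the $d_l$ with $l\in N$ and $l<j$. For $S\in\mathcal S$, let $c_{ijk}$ denote these coefficients for $f_{ik}$.

**Lemma 3.** *If $\sigma$ is a random time with $\{\sigma\le j\}\in\mathcal F_{j-1}$ for all $j$, then*
$$\mathbb E\sum_{j\ge\sigma}c_j(D)^2\le Ca^2\Big\{\mathbb P(\sigma\le n)+\mathbb E\sum_{j\in N}v_j^2\Big\}.$$

*Proof.* Let $f(j)$ be $\mathbb E_P(f\mid d_1,\dots,d_j)$ evaluated at $D$. Since $(D_j-\pi_j)^2\ge\eta^2$,
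$$\mathbb E\{f(j)^2-f(j-1)^2\mid\mathcal F_{j-1}\}\ge\eta^2c_j^2-2a|c_jv_j|\ge\tfrac12\eta^2c_j^2-2\eta^{-2}a^2v_j^2\mathbf 1\{j\in N\}.$$
Multiply by $\mathbf 1\{\sigma\le j\}$, sum over $j$, and take expectations. The left side telescopes to at most $a^2\mathbb P(\sigma\le n)$. ∎

**Lemma 4.** *Let $L\le n$ and $S\in\mathcal S$. Let $w_{ij}$ be $\mathcal F_{j-1}$-measurable, with $|w_{ij}|\le C$ and $\sum_i\max_j\mathbb E(w_{ij}-1)^2\le C\sqrt{nL}$. Put*
$$X_k=\sum_{i,j}\big\{w_{ij}c_{ijk}(D)(D_j-q_j)-c_{ijk}(D^0)(D_j^0-\pi_j)\big\}.$$
*Then $\mathbb EX_k^2\le C\min\{m_k^{1-2\gamma}(n+m_kL),\ m_k^2\sqrt{nL}\}$.*

*Proof.* The summands are martingale differences in $j$, and for each $j$ at most $C_0m_k$ of them are nonzero. So $\mathbb EX_k^2$ is at most $C_0m_k$ times the sum of their second moments. Lemma 3 with $\sigma=1$, applied to $D$ and to $D^0$, together with (A.2), gives the first bound.

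For the second, a summand vanishes unless $j\in N_{ik}$. In that case its absolute value is at most
$$Cm_k^{-\gamma}\big(|w_{ij}-1|+|v_j|+\mathbf 1\{D_{N_{ik}}\ne D^0_{N_{ik}}\}\big).$$
By (A.2), the second moments sum to at most $Cm_k^{2-2\gamma}\sqrt{nL}$. Finally, $3-2\gamma\le2$. ∎

### B Proof of Theorem 1

Write $m_*=m_{k_*}$. By the definition of $k_*$,
$$m_*^2\le n^{1-\alpha},\qquad m_*^{1-2\gamma}\le Cn^{-\alpha}.\tag{B.1}$$

*Step 1: the weights.* Let $\sigma_{ik}$ be the index at which the scan of the $k$th shell of $i$ stops. Set $\sigma_{ik}=\infty$ if it does not stop, and $\sigma_{ik}=1$ for $k>k_*$. Then $\{\sigma_{ik}\le j\}\in\mathcal F_{j-1}$. Let $W_{ik}(j)$ and $W_i(j)$ be the products of the factors with index at most $j$. Let $a_{ij}$ be the indicator that $\ell_j$ is a factor of $W_i$; it is $\mathcal F_{j-1}$-measurable.

A factor used in shell $k$ has conditional mean one and satisfies $|\ell_j-1|\le2|v_j|/\eta\le(k+1)^{-2}$. Hence $0\le W_{ik}(j)\le(1+t_k)\{1+(k+1)^{-2}\}$, and $0\le W_i(j)\le C$. Both processes are martingales with increments bounded by $C|v_j|$. Therefore
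$$\mathbb E(W_{ik}-1)^2\le C\Lambda_{ik},\qquad \sum_i\max_j\mathbb E\{W_i(j)-1\}^2\le Cm_*L\le C\sqrt{nL},\tag{B.2}$$
where the last step uses (B.1) and $L\le n^\alpha$.

If a scan stops, then either some $|v_j|$ in the shell exceeds $t_k$, or the final $|W_{ik}-1|$ does. By Markov's inequality, $n_k=\sum_i\mathbb P(\sigma_{ik}\le n)$ satisfies
$$n_k\le C(k+1)^4m_kL\quad(k\le k_*),\qquad n_k=n\quad(k>k_*).\tag{B.3}$$

*Step 2: a decomposition.* Take $S=S_Y$ and $c_{ij}=\sum_kc_{ijk}(D)$. Let $Z_i(j)$ be $\mathbb E_P(Z_i\mid d_1,\dots,d_j)$ evaluated at $D$. The increment of $W_i(j)Z_i(j)$ at step $j$ is
$$W_i(j-1)\{c_{ij}(D_j-\pi_j)+a_{ij}(\ell_j-1)Z_i(j)\}.$$
Summing over $i$ and $j$ gives $n(\hat\tau_W-\tau)=E_0+E_1+E_2$, where
$$\begin{aligned}
E_0&=\sum_{i,j}W_i(j-1)c_{ij}(D_j-q_j),\\
E_1&=\sum_{i,j}a_{ij}W_i(j-1)\{(\ell_j-1)Z_i(j)+c_{ij}v_j\},\\
E_2&=\sum_{i,j}(1-a_{ij})W_i(j-1)c_{ij}v_j .
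\end{aligned}$$

*Step 3: the noise from weighting.* When $a_{ij}=1$, we have $\mathbb E\{\ell_jZ_i(j)\mid\mathcal F_{j-1}\}=Z_i(j-1)$ and $\mathbb E\{Z_i(j)\mid\mathcal F_{j-1}\}=Z_i(j-1)+c_{ij}v_j$. So the summands of $E_1$ are martingale differences, each bounded by $C|v_j|$. For each $j$, at most $C_0m_*$ of them are nonzero. Thus
$$\mathbb EE_1^2\le Cm_*^2L\le CnL/L_n^*.$$

*Step 4: the uncorrected drift.* Suppose $j$ lies in the $k$th shell of $i$. Then $a_{ij}=0$ means $j\ge\sigma_{ik}$, and $c_{ijl}=0$ for $l<k$. By the Cauchy–Schwarz inequality, Lemma 3 and (A.2),
$$\mathbb E|E_2|\le C\sum_k\sum_{l\ge k}\Big\{\sum_i\mathbb E\sum_{j\ge\sigma_{ik}}c_{ijl}(D)^2\Big\}^{1/2}\Big(\sum_i\Lambda_{ik}\Big)^{1/2}\le C\sum_k\sum_{l\ge k}m_l^{-\gamma}(n_k+m_lL)^{1/2}(m_kL)^{1/2}.$$
Since $\gamma>1/2$, the inner sum is at most $C\{m_k^{1/2-\gamma}(n_kL)^{1/2}+m_k^{1-\gamma}L\}$. Using (B.3), and then (A.1) and (B.1),
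$$\mathbb E|E_2|\le C\big(A_nL+m_*^{1/2-\gamma}\sqrt{nL}\big)\le C(nL/L_n^*)^{1/2}.$$

*Step 5: the main term.* By (B.2), Lemma 4 applies with $w_{ij}=W_i(j-1)$, and $E_0-\sqrt nS_Y(D^0)=\sum_kX_k$. Use the second bound of Lemma 4 when $m_k\le n^{1/16}$, noting that $(L/n)^{1/4}\le n^{-1/8}$. Use the first bound otherwise. This gives
$$n^{-1/2}\sum_k\mathbb E|X_k|\le C\big\{n^{-1/16}+n^{-(2\gamma-1)/32}+A_n(L/n)^{1/2}\big\}.$$
By (A.1), the last term is at most $C(L/L_n^*)^{1/2}$. Steps 3–5 prove the inequality, and (A.4) gives the normal limit. ∎

### C Proof of Theorem 2

It suffices to bound the error probability averaged over a prior on $\mathcal Y_n$.

*The case $\gamma\ge3/2$.* Let $l=\min(n,\lfloor L_n\rfloor)$, and accept when the first $l$ units receive the same treatment. Then $P(E_n)=2^{1-l}\ge e^{-L_n}$. Draw independent fair signs $\xi_0,\xi_1$. Set $Y_i(d)=\xi_{d_i}$ for $i\le l$, and $Y_i=0$ otherwise. Then $\tau=l(\xi_1-\xi_0)/n$, and one of the signs is unobserved. Every estimator errs by at least $l/n$ with probability at least $1/2$. Take $a_n=l/\sqrt n$.

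*The case $\gamma<3/2$.* Take $B=\lfloor n/m\rfloor$ disjoint arcs of length $m=\lceil n^{1/(2\gamma+1)}\rceil$, so that $B\asymp m^{2\gamma}$. Put $\lambda=\min(L_n/3,B)$. Then $\lambda/n^\alpha\to\infty$.

Group the assignments of arc $h$ into complementary pairs, and order the pairs by the distance of the treated count from $m/2$, breaking ties arbitrarily. Let $\psi_h=1$ on the better-balanced half of the pairs and $\psi_h=-1$ on the rest. Under $P$ the $\psi_h$ are independent fair signs. By symmetry, each is independent of any single $D_i$. Define
$$\Psi=\sum_h\psi_h,\qquad E_n=\{\Psi\ge\sqrt{B\lambda}/2\}.$$

To bound $P(E_n)$, let $P'$ make the signs independent with mean $(\lambda/B)^{1/2}$. Its divergence from the fair law is at most $\lambda$, and Chebyshev's inequality gives $P'(E_n)\ge1-4/\lambda\ge1/2$. By data processing, $\lambda\ge P'(E_n)\log\{1/P(E_n)\}-\log2$. Hence $\log\{1/P(E_n)\}\le2\lambda+2\le L_n$ for large $n$.

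Let $x_1,\dots,x_B$ be independent with a fixed density $\phi^2$, where $\phi\ge0$ is smooth and supported in $[-1/2,1/2]$. Let $\xi$ be an independent fair sign, and let $u=c_1B^{-1/2}$. Set
$$Y_i(d)=d_i\{x_h+\xi u\psi_h(d)\}\quad\text{for $i$ in arc $h$},$$
and $Y_i=0$ outside the arcs. Then $\theta(r)\le2u$ for $r<m$, and $\theta(r)=0$ for $r\ge m$. For small $c_1$ we have $2u\le m^{-\gamma}$, so these outcomes lie in $\mathcal Y_n$.

Reveal $D$ and all the values $y_h=x_h+\xi u\psi_h(D)$. These determine the observed data. The target is
$$\tau=\frac mn\sum_hx_h=\frac mn\Big\{\sum_hy_h-\xi u\Psi(D)\Big\}.$$
Since $D\in E_n$, an estimate with error less than $\Delta=c_1m\sqrt\lambda/(2n)$ identifies $\xi$: choose the sign whose implied value of $\tau$ is closer.

Given $D$, the squared Hellinger distance between the laws of $y$ under $\xi=1$ and $\xi=-1$ is at most $B(2u)^2\int\phi'^2=4c_1^2\int\phi'^2$. For small $c_1$, their total variation distance is at most $1/3$. Every guess of $\xi$ then fails with probability at least $1/3$. Take $a_n=\sqrt n\Delta\ge(c_1/2)(\lambda/n^\alpha)^{1/2}$, which diverges. ∎

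### D Proofs of Theorem 3 and Corollary 1

We fix $b$ and prove both claims of Theorem 3 with an additional error of order $\vartheta_b$. All bounds are uniform, so a diagonal argument then lets $b\to\infty$ slowly.

*The coefficient.* As a function of the assignment, $\hat\beta$ has $P$-mean $\beta_b=\mathbb E_P(S_Y^{(b)}H)$. By (1) and Lemma 1(a), $|\beta|\le C$ and $|\beta-\beta_b|\le C\vartheta_b$.

The function $u^\top h_i$ retains the Fourier coefficients of $u^\top H$ indexed by nonempty $A\subset N_{ib}$. Each such $A$ occurs for at most $C_0m_b$ units, so $\sum_i\|u^\top h_i\|^2\le C_0m_b|u|^2$. Every configuration on $N_{ib}$ has probability at least $\eta^{C_0m_b}$. Hence $\sum_i\|u^\top h_i\|_\infty^2\le C_b|u|^2$.

Write $Z_i=\mathbb E_P(Z_i\mid D_{N_{ib}})+\sum_{k>b}Z_{ik}$, multiply each term by $u^\top h_i$, and center. Lemma 1(a) gives
$$\log\mathbb E_P\exp\{\sqrt n\,u^\top(\hat\beta-\beta_b)\}\le C_b|u|^2.$$
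Lemma 1(b), with $r=(p+L)^{1/2}$, yields $\mathbb E|\hat\beta-\beta_b|\le C_b\{(p+L)/n\}^{1/2}$. Since $\mathbb E|H(D^0)|^2\le p$ and $p(p+L)=o(n)$, we obtain $(\hat\beta-\beta_b)^\top H(D^0)=o_{\mathbb P}(1)$. Also $\|(\beta-\beta_b)^\top H\|\le C\vartheta_b$. Theorem 1 now gives the first claim.

*The variance.* We have $|\hat\beta-\beta|\le C\vartheta_b+o_{\mathbb P}(1)$. It remains to show that
$$n^{-1}\tilde Z^\top K^+\tilde Z\ge V-C\vartheta_b-o_{\mathbb P}(1).$$
By (A.2), for each fixed $k$,
$$\mathbb E\sum_i\{Z_i(D)-Z_i(D^0)\}^2\le C(m_k\sqrt{nL}+nm_k^{-2\gamma}),$$
so the left side is $o(n)$. The row sums of $K$ and the operator norm of $K^+$ are at most $C_b$. We may therefore replace $D$ by $D^0$ and work under $P$.

Let $e_i=Z_i-\mathbb E_PZ_i$ and $\mu_i=\mathbb E_PZ_i-\tau$. Then $\tilde Z_i=e_i+\mu_i-\bar e$, where $\bar e=o_{\mathbb P}(1)$. Lemma 1(a) gives $\operatorname{Var}_P(\mu^\top K^+e)\le C|K^+\mu|^2\le C_bn$. Since $K^+\succeq0$ and $K^+\succeq K$,
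$$n^{-1}\tilde Z^\top K^+\tilde Z\ge n^{-1}e^\top Ke-o_{\mathbb P}(1).$$

Replacing $e_i$ by $\sum_{k\le l}Z_{ik}$ changes $n^{-1}e^\top Ke$ by at most $C_bm_l^{-\gamma}$. For fixed $l$, the truncated form changes by $O(1/n)$ when one assignment changes, so its variance is $O(1/n)$ by the Efron–Stein inequality. Hence $n^{-1}e^\top Ke$ is within $o_{\mathbb P}(1)$ of its mean, which is
$$V-n^{-1}\sum_{i,j:\,K_{ij}=0}\operatorname{Cov}_P(Z_i,Z_j).$$

If $K_{ij}=0$, then $\operatorname{Cov}_P(Z_{ik},Z_{jl})=0$ for $k,l\le b$. For all $k$ and $l$,
$$\sum_{i,j}|\operatorname{Cov}_P(Z_{ik},Z_{jl})|\le\sum_A\Big\{\sum_i|\hat Z_{ik}(A)|\Big\}\Big\{\sum_j|\hat Z_{jl}(A)|\Big\}\le Cn\vartheta_k\vartheta_l.$$
The last step is the Cauchy–Schwarz inequality, using that $\hat Z_{ik}(A)\ne0$ for at most $C_0m_k$ units $i$. Summing over $\max(k,l)>b$ shows that the mean is at least $V-C\vartheta_b$. This proves Theorem 3.

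In Corollary 1, $S_Y-\beta^\top H$ is a bounded multiple of a member of $\mathcal S$ and has variance $V^v$. Apply (A.4) and Theorem 3. ∎

### E Proof of Theorem 4

Write $p=p_n$. For $S\in\mathcal S$ and $s\ge0$, define the defect
$$\operatorname{def}(S,s)=\inf_\zeta\rho\{S(D),\,s\varepsilon+\zeta\},$$
where the infimum is over $\zeta$ independent of $\varepsilon$. The defect is nondecreasing and 1-Lipschitz in $s$. Given $\delta\in(0,1)$, $b$, and a list $S_1,S_2,\dots$ in $\mathcal S$, define the ridge residuals
$$s_l^2=\min_{x\in\mathbb R^{l-1}}\Big\{\Big\|S_l^{(b)}-\sum_{h<l}x_hS_h^{(b)}\Big\|^2+\delta^2|x|^2\Big\}.\tag{E.1}$$

**Lemma 5.** *For each $\delta\in(0,1)$ there is $b$ with $\vartheta_b\le\delta$ such that, for all large $n$ and all $S_1,\dots,S_p\in\mathcal S$,*
$$\frac1p\sum_{l=1}^p\operatorname{def}(S_l,s_l)\le5\delta.$$

*Proof.* Fix $b$, to be chosen in Step 4. Bold symbols denote vectors indexed by $l\le p$. Let $\Gamma=\operatorname{Cov}_P(\mathbf S^{(b)})$, so that $\operatorname{tr}\Gamma\le Cp$. With $\mathbf c_j=n^{-1/2}\sum_i\sum_{k\le b}\mathbf c_{ijk}(D)$, decompose $\mathbf S(D)=\mathbf M+\mathbf R+\mathbf F(D)$, where
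$$\mathbf M=\sum_j\mathbf c_j(D_j-q_j),\qquad \mathbf R=\sum_j\mathbf c_jv_j,\qquad \mathbf F=\mathbf S-\mathbf S^{(b)}.$$
We show that $\mathbf M$ is nearly Gaussian and that $\mathbf R+\mathbf F(D)$ is close to a vector of small entropy.

*Step 1: the martingale.* By Lemma 4 with $w_{ij}=1$, each coordinate of $\mathbf M-\mathbf S^{(b)}(D^0)$ has root mean square at most $C_b(L/n)^{1/4}$. Apply Lemma 2 with $a_i=C(p/n)^{1/2}$ and $t=(p/\sqrt n)^{1/3}\to0$. On an enlarged probability space, there is then $\mathbf X\sim\mathcal N(0,\Gamma)$ with $\mathbb E|\mathbf M-\mathbf X|=o(\sqrt p)$.

*Step 2: the drift.* Write $\mathbf S^{(b)}=\Phi\chi$, where $\chi$ lists the $\chi_A$ for the nonempty sets $A$ contained in some $N_{ib}$. Then $\operatorname{tr}(\Phi\Phi^\top)=\operatorname{tr}\Gamma\le Cp$. The $P$-martingale of $\chi_A$ moves only at $j=\max A$. Hence $\mathbf R=\Phi y$, where
$$y_A=\chi_{A\setminus\{j\}}(D)\,v_j/\{\pi_j(1-\pi_j)\}^{1/2},\qquad j=\max A.$$
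Each $j$ lies in at most $C_b$ of these sets, so $\mathbb E|y|^2\le C_bL=o(p)$. With probability $1-o(1)$, therefore, $\mathbf R$ lies in
$$\mathcal E_1=\{\Phi u:|u|\le\vartheta_b\sqrt p\}.$$

*Step 3: the long-range part.* For $b<k\le J$, let $z_k=m_k^{1/2-\gamma}+m_k^{1-\gamma}p/\sqrt n$, and let $z=\sum_{k>b}z_k$. By (A.1) and $p=o(L_n^*)$, we have $z\le C\vartheta_b$ for large $n$. Define
$$\Theta=(C_0C_1z)^2I_p+\sum_{k>b}\frac{C_0m_kz}{nz_k}\sum_i\mathbb E_P\mathbf f_{ik}\mathbf f_{ik}^\top .$$
Since $|\mathbf f_{ik}|\le C_1\sqrt p\,m_k^{-\gamma}$ and $m_k^{1-2\gamma}\le z_k^2$, we have $\operatorname{tr}\Theta\le Cz^2p$.

Suppose $u^\top\Theta u\le p$. Apply (A.3) with $g_{ik}=n^{-1/2}u^\top\mathbf f_{ik}$ and $\lambda_k=z_k/z$. Each exponent on the right of (A.3) is centered. Because $z_k\ge m_k^{1-\gamma}p/\sqrt n$, its absolute value is at most $C_0C_1z|u|/\sqrt p\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
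$$\log\mathbb E_Pe^{u^\top\mathbf F}\le u^\top\Theta u\le p.$$
By Lemma 1(b), with $r=\sqrt p$ and $L\le p$, we get $\mathbb E|\Theta^{-1/2}\mathbf F(D)|\le8\sqrt p$. With probability at least $1-\delta$, therefore, $\mathbf F(D)$ lies in
$$\mathcal E_2=\{\Theta^{1/2}u:|u|\le8\sqrt p/\delta\}.$$

*Step 4: quantization.* The Gaussian width of $\mathcal E\subset\mathbb R^p$ is $w(\mathcal E)=\mathbb E\sup_{x\in\mathcal E}x^\top\mathbf N$, where $\mathbf N\sim\mathcal N(0,I_p)$. Sudakov's inequality states that $\mathcal E$ can be covered by at most $\exp\{Cw(\mathcal E)^2/t^2\}$ balls of radius $t$ (Vershynin, 2018, Section 7.4). The two trace bounds give $w(\mathcal E_1+\mathcal E_2)\le C\vartheta_bp/\delta$, where $C$ does not depend on $b$.

We may therefore choose $b$, with $\vartheta_b\le\delta$, so that $\mathcal E_1+\mathcal E_2$ is covered by at most $\exp(\delta^2p)$ balls of radius $\delta\sqrt p$. Let $\mathbf t$ be the center nearest to $\mathbf R+\mathbf F(D)$. Let $\mathbf X'=\mathbf X+\delta\mathbf N$, with $\mathbf N$ independent of everything else. Steps 1–3 give
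$$\frac1p\sum_l\mathbb E\{|S_l(D)-X_l'-\mathbf t_l|\wedge1\}\le3\delta+o(1).\tag{E.2}$$

*Step 5: innovations.* Let $\xi_l=X_l'-\mathbb E(X_l'\mid X_1',\dots,X_{l-1}')$. These variables are independent and normal. By (E.1), $\xi_l$ has variance $s_l^2+\delta^2$. The chain rule for mutual information gives
$$\sum_lI\{\xi_l;(\xi_1,\dots,\xi_{l-1},\mathbf t)\}=I(\boldsymbol\xi;\mathbf t)\le\delta^2p.$$
By Pinsker's and Jensen's inequalities, the joint law of $\xi_l$ and $(\xi_1,\dots,\xi_{l-1},\mathbf t)$ is within total variation distance $\delta$ of the product of its marginals, on average over $l$. Now $X_l'+\mathbf t_l$ equals $\xi_l$ plus a function of $(\xi_1,\dots,\xi_{l-1},\mathbf t)$. With (E.2), this bounds the average of $\operatorname{def}\{S_l,(s_l^2+\delta^2)^{1/2}\}$ by $4\delta+o(1)$. Monotonicity of the defect completes the proof. ∎

*Construction of $H$.* Fix $\delta$, and take $b$ from Lemma 5. Start a list with the coordinates of $S_G$, or with the zero statistic if no auxiliary variables are given. Let $p_0$ be its initial length, which is fixed. For $S\in\mathcal S$, let $s(S)$ be the residual (E.1) that $S$ would have if appended to the current list. As long as some $S$ has $\operatorname{def}\{S,s(S)\}>6\delta$, append one such $S$.

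For large $n$ we have $6\delta(1-p_0/p)>5\delta$, so Lemma 5 forces the procedure to stop before the list has length $p$. The final list $\mathbf S$ does not depend on the potential outcomes, and
$$\operatorname{def}\{S,s(S)\}\le6\delta\quad\text{for all }S\in\mathcal S.\tag{E.3}$$
With $\Gamma=\operatorname{Cov}_P(\mathbf S^{(b)})$, define
$$H=(\Gamma+\delta^2I)^{-1/2}\mathbf S^{(b)}.$$
This statistic satisfies (1).

Let $x$ be the minimizer in (E.1) for $S_Y$, and put $S'=S_Y^{(b)}-x^\top\mathbf S^{(b)}$. The ridge formula gives $x^\top\mathbf S^{(b)}=\mathbb E_P(S_Y^{(b)}H)^\top H$. By (1) and Lemma 1(a),
$$\|(S_Y-\beta^\top H)-S'\|\le C\delta,\qquad \|S'\|\le s(S_Y)\le C,\qquad |x|\le C/\delta.\tag{E.4}$$

*Part (i).* By (E.4), $\sigma_H\le s(S_Y)+C\delta$. So (E.3) gives $\operatorname{def}(S_Y,\sigma_H)\le C\delta$.

*Part (ii).* Every Fourier coefficient of $S'$ is at most $C_b(1+\sqrt p/\delta)/\sqrt n=o(1)$ in absolute value. Assign each set $A$ with a nonzero coefficient to one unit $i$ with $A\subset N_{ib}$. This writes $S'=\sum_iX_i$ as in Lemma 2, with $\sum_ia_i^2\le C_b\|S'\|^2$ and $\max_ia_i=o(1)$. Hence $S'(D^0)\ \dot\sim\ \|S'\|\varepsilon$. By (E.4),
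$$\rho\{(S_Y-\beta^\top H)(D^0),\,\sigma_H\varepsilon\}\le C\delta+o(1).$$

*Part (iii).* In (E.1), use the bounded coefficient vector that attains $V^v$, padded with zeros. This gives $s(S_Y)\le\sqrt{V^v}+O(\delta)$, and hence $\sigma_H\le\sqrt{V^v}+O(\delta)$.

These bounds are uniform over $\mathcal Y_n$. Let $\delta=\delta_n\to0$ slowly. This proves (i) and (iii). Theorem 3, applied once to $Q$ and once to $P$, then proves (ii). ∎
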